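# Convergence and Consistency of Coordinate Descent for Strong Heredity Interaction Models with an Exposure Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong heredity can be imposed by writing each interaction as a multiple of the product of its main effects. The `sail` method does this for non-linear interactions with an exposure, and minimizes a non-convex least-squares objective by blockwise coordinate descent. Its theory shows that a good local minimizer exists. We study the estimate that the algorithm returns.

For every design and all fixed positive penalty weights, we prove that the iterates converge for every response, and converge linearly for almost every response. The limit can nevertheless be wrong. With a randomized exposure, unit penalty factors and a fixed number of predictors, the warm-started solution path is consistent for all strongly hereditary models of the `sail` form if and only if the basis expansions of different predictors are uncorrelated. Otherwise, on an open set of models, the whole path stays bounded away from the truth as the sample size grows.

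Starting from a group lasso fit repairs the algorithm. For well-conditioned sub-Gaussian designs, under a sparsity and signal strength condition, the same updates then reach the unique global minimizer with probability tending to one, at a linear rate that does not depend on the number of predictors.

## 1 Introduction

Searches for gene–environment interactions involve many candidate effects, each of which may be non-linear. A common way to organize such a search is the heredity principle, which admits an interaction only together with its main effects [5]. Choi, Li and Zhu [6] enforced it through a multiplicative reparametrization. Bhatnagar et al. [2] carried the idea to additive models with an exposure variable, under the name `sail`.

The reparametrization makes the objective non-convex. Both papers establish an oracle property for some local minimizer and then compute an estimate by coordinate descent, but neither shows that the two coincide. Bhatnagar et al. list the difficulty of assessing convergence rates among the limitations of their method. An analyst therefore needs to know whether the algorithm converges, how fast, and whether its limit is close to the truth. This paper addresses all three questions.

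### 1.1 A sparse additive interaction model

Let $Y\in\mathbb R^n$ be the response, $X_E\in\mathbb R^n$ the exposure, and $\Psi_j$ the $n\times m_j$ basis matrix of predictor $j$. The model is

$$Y=\beta X_E+\sum_{j=1}^p\Psi_j\theta_j+\sum_{j=1}^p(X_E\circ\Psi_j)\tau_j+\varepsilon=ZM+\varepsilon,\tag{1}$$

where $M=(\beta,\theta,\tau)$ and $Z$ collects all the columns. We omit the intercept.

### 1.2 Strong heredity

The `sail` model sets $\tau_j=\gamma_j\beta\theta_j$ with $\gamma_j\in\mathbb R$. Write $\Phi=(\beta,\theta,\gamma)$, and let $M(\Phi)$ be the resulting coefficient vector. The objective is

$$Q(\Phi)=\frac1{2n}\|Y-ZM(\Phi)\|^2+w_0|\beta|+\sum_{j=1}^pw_j\|\theta_j\|+\sum_{j=1}^pv_j|\gamma_j|.\tag{2}$$

With the default unit penalty factors, every $w_j$ equals $\lambda_1=\lambda(1-\alpha)$ and every $v_j$ equals $\lambda_2=\lambda\alpha$, where $\alpha\in(0,1)$ is fixed. We call $g_j=\beta\gamma_j$ the *relative size* of interaction $j$.

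### 1.3 Toy example

Take three linear predictors with the covariance matrix of Zhao and Yu [19]:

$$\Sigma=\begin{pmatrix}1&0&2/3\\0&1&2/3\\2/3&2/3&1\end{pmatrix},\qquad\theta^*=(6,6,-5).\tag{3}$$

Since $\Sigma\theta^*=(8/3,8/3,3)$, the third predictor enters first, with the wrong sign. The lasso corrects this error later, when the coefficient passes through zero.

Now let the third predictor interact with the exposure. Once the interaction has been fitted, $\theta_3$ cannot pass through zero without deleting it. A descent method may be unable to pay that cost. Theorem 3 shows that, on the default grid and with the response on a large enough scale, an interaction of relative size $1/4$ makes the error permanent.

### 1.4 Related work

Convex hierarchical penalties [3, 10] have no spurious local minima. For objectives that are only blockwise convex, Tseng [16] gives conditions under which accumulation points are stationary. Xu and Yin [18] prove convergence of the whole sequence using the Kurdyka–Łojasiewicz (KL) method of [1, 4]. They need uniformly strongly convex subproblems or added proximal terms, and their rate depends on an unknown exponent. The $\gamma$ subproblem of (2) is not strongly convex if a main effect is zero or if $p>n$.

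Semialgebraic problems become non-degenerate after a generic linear perturbation of all their coordinates [7]. We also use Sard's theorem, but we perturb only the $n$ responses, and the stationary points need not be isolated.

Statistical guarantees for local solutions and warm-started paths are available for penalties of bounded concavity, such as SCAD and MCP [12, 17, 20]. In the coordinates $M$, the penalty in (2) contains $\|\tau_j\|/(|\beta|\|\theta_j\|)$, whose concavity is unbounded. Starting a non-convex fit from a convex one is an established idea [8]. The use of triangular truncation to analyze cyclic updates comes from [13, 15].

Our contributions are three-fold. First, we prove convergence, and linear convergence for almost every response, with no assumption on the design. Second, for a randomized exposure and unit penalty factors, we identify exactly the designs on which the solution path is always consistent, and find its limiting contraction factor there. Third, we give conditions under which cyclic updates compute the global minimizer of (2) when $p\gg n$.

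Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses their limitations. Proofs are in Appendix A.

## 2 Computation

### 2.1 Blockwise coordinate descent

A *sweep* minimizes $Q$ exactly over the vector $\gamma$, then over $\theta_1,\dots,\theta_p$ in turn, and then over $\beta$. Ties may be broken arbitrarily. We write $\Phi_t$ for the iterate after $t$ sweeps. Theorem 1 shows that these iterates always have a limit.

**Algorithm 1 (the solution path of [2]).** Fix $q\in(0,1)$, and put
$$\lambda_{\max}=\frac{\max\{|X_E^\top Y|,\ \max_j\|\Psi_j^\top Y\|\}}{n(1-\alpha)}.$$

1. Set $\widehat\Phi^{(0)}=0$.
2. At level $i=1,2,\dots$, set $\lambda=q^i\lambda_{\max}$, start from $\widehat\Phi^{(i-1)}$, and let $\widehat\Phi^{(i)}$ be the limit of the sweeps.

The default grid has $q=0.001^{1/99}\approx0.9326$. We continue it indefinitely, so that $\lambda$ can tend to zero.

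### 2.2 A convex starting point

**Algorithm 2.** Fix $\lambda$.

1. Compute a group lasso estimate $(\tilde\beta,\tilde\theta,\tilde\tau)$, which minimizes
$$\frac1{2n}\|Y-ZM\|^2+\lambda_1\Big(|\beta|+\sum_j\|\theta_j\|\Big)+\lambda_2\sum_j\|\tau_j\|.$$
2. Run sweeps on (2), starting from $(\tilde\beta,\tilde\theta,0)$.

## 3 Theory

A point is *stationary* if zero belongs to the subdifferential of $Q$ there. Our first result is deterministic.

**Theorem 1 (Convergence).** *Fix any $n$ and $p$, any matrix $Z$, and any positive weights in (2).*

*(a) For every $Y$ and every starting point, $\sum_t\|\Phi_{t+1}-\Phi_t\|<\infty$, and $\Phi_t$ converges to a stationary point $\Phi_\infty$.*

*(b) There is a Lebesgue null set, depending only on $Z$ and the weights, with the following property. For every $Y$ outside it and every run of the algorithm, $\|\Phi_t-\Phi_\infty\|\le C\varrho^t$ for some $C<\infty$ and $\varrho<1$.*

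The theorem allows duplicated columns and rank-deficient bases. Since $Z$ is arbitrary, it also covers an intercept that has been removed by centering.

From now on the penalty factors equal one. The next lemma describes the mechanism of Section 1.3.

**Lemma 1 (Sign locking).** *Suppose Algorithm 1 has reached a point $\Phi$, and $Q$ is the current objective. If a continuous function has no zero on $\{\Phi':\frac1{2n}\|Y-ZM(\Phi')\|^2\le Q(\Phi)\}$, it keeps its sign at all later iterates and levels. If it has no zero on $\{\Phi':Q(\Phi')\le Q(\Phi)\}$, it keeps its sign through the current level.*

The remaining results use three conditions, stated fully in Section A.1.

- **(C1)** The data follow the `sail` model at $\Phi^*$, with sub-Gaussian errors and well-conditioned sub-Gaussian rows of $Z$.
- **(C2)** The true coefficients are bounded, some $\theta_j^*$ is non-zero, and $\beta^*$ is bounded away from zero.
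- **(C3)** The exposure is standardized and independent of the predictors. The basis functions are centered, with covariance matrix $\Sigma=(\Sigma_{jk})$.

Write $M^*=M(\Phi^*)$.

**Theorem 2 (Failure under any correlation).** *Assume (C1) and (C3), with $p$ and the laws of the covariates and errors fixed. Suppose $\Sigma_{jk}\ne0$ for some $j\ne k$. For all $\alpha,q\in(0,1)$ there is a non-empty open set of parameters such that, for each $\Phi^*$ in it and some $c>0$,*
$$P\Big(\inf_{i\ge0}\|M(\widehat\Phi^{(i)})-M^*\|\ge c\Big)\to1\qquad(n\to\infty).$$

Thus no rule for choosing a point on the path is consistent. The models constructed in the proof contain an interaction much larger than its main effect. Under stronger correlation, small interactions are enough.

**Theorem 3 (Failure with a small interaction).** *Assume (C1) and (C3), with fixed laws and $\Sigma$ as in (3). Let $\alpha\in(0,1)$, $q\in[0.8,1)$ and $|g|\ge3.6(1-q)$. Take*
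$$\beta^*=3K/\sqrt q,\qquad\theta^*=K(6,6,-5),\qquad\tau^*=(0,0,g\theta_3^*).$$
*For every sufficiently large fixed $K$,*
$$P\big(\widehat\theta_3^{(i)}>0\text{ for all }i\ge1\big)\to1.$$
*On the default grid one may take $g=1/4$.*

The factor $K$ amounts to a change in the units of $Y$.

We now let $p$ grow. Put
$$S=\{j:\theta_j^*\ne0\},\quad s=|S|,\quad a=\min_{j\in S}\|\theta_j^*\|,\quad\omega=s/a^2,\quad\delta=\sqrt{\log(pn)/n}.$$

**Theorem 4 (Global optimality).** *Assume (C1) and (C2), where $p$, $s$ and $\Phi^*$ may depend on $n$. Suppose $\delta/\lambda\to0$ and $\lambda\omega\to0$. With probability tending to one, $Q$ has a unique global minimizer $\widehat\Phi$, which satisfies $\|M(\widehat\Phi)-M^*\|\le C\lambda\sqrt\omega$. On the same event, Algorithm 2 converges to $\widehat\Phi$, and for all $t\ge2$,*
$$Q(\Phi_t)-Q(\widehat\Phi)\le\Big(1-\frac c{\log^2(2+\omega)}\Big)\{Q(\Phi_{t-1})-Q(\widehat\Phi)\}.$$
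*The constants $c,C>0$ depend only on $\alpha$ and the bound in (C1) and (C2).*

Here the exposure may depend on the predictors. The theorem applies to the models of Theorems 2 and 3, so the failures there are due to the path and not to the objective.

Under (C3), put $\langle x,y\rangle_j=x^\top\Sigma_{jj}y$, with norm $\|\cdot\|_j$.

**Theorem 5 (Uncorrelated predictors).** *Assume (C1)–(C3), with $\Sigma$ block diagonal. Let $p$ depend on $n$, while $S$, the true coefficients and the blocks $\Sigma_{jj}$, $j\in S$, stay fixed. Choose levels $i_n$ with $q^{i_n}\to0$ and $q^{i_n}/\delta\to\infty$.*

*With probability tending to one, $\widehat\Phi^{(i_n)}$ is the unique global minimizer at level $i_n$ and selects exactly the true main effects and interactions. The spectral radius of the linearized sweep at this point converges in probability to*
$$\frac{\Gamma^2}{1+\Gamma^2},\qquad\Gamma^2=\max\Big\{\max_jg_j^{*2},\ \frac{\sum_j\|\tau_j^*\|_j^2}{\beta^{*2}}\Big\}.$$

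For fixed $p$, Theorems 2 and 5 give a necessary and sufficient condition under (C1) and (C3). The path contains a consistent estimate for every `sail` model with $\beta^*\ne0$ and $S\ne\emptyset$ if and only if $\Sigma$ is block diagonal.

## 4 Discussion

Our results agree with the report in [2] that the algorithm had no major convergence problems. They also show that convergence does not imply accuracy. The lasso path can recover from an early sign error, whereas under strong heredity a fitted interaction can make the error permanent. Algorithm 2 avoids this at the cost of one convex fit.

Theorems 2 and 3 do not contradict the oracle property in [2], which concerns a local minimizer with adaptive weights. Those weights require a consistent initial estimate, and in our examples the default path does not supply one.

Several limitations remain. We treat strong heredity with least-squares loss, and each level of the path is run to convergence. In Theorem 1(b) the weights do not depend on $Y$, the constants are not explicit, and the limit is only shown to be stationary. Theorem 4 requires $s^2\delta\to0$, and its rate counts the sweeps after the convex fit. We have not studied the consistency of the path with data-dependent penalty factors.

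## A Proofs

### A.1 Regularity conditions

The constant $B$ does not depend on $n$.

**(C1)** The observations are i.i.d. and satisfy (1) with $M=M(\Phi^*)$ and $m_j\le B$. The errors are centered, independent of $Z$, and have sub-Gaussian norm at most $B$. Each row $Z_i$ is a sub-Gaussian vector of norm at most $B$, and $H=\mathbb EZ_iZ_i^\top\succeq I/B$.

**(C2)** We have $S\ne\emptyset$, $\|M^*\|\le B$, $|\beta^*|\ge1/B$ and $\max_j|\gamma_j^*|\le B$. By convention $\gamma_j^*=0$ for $j\notin S$.

**(C3)** The exposure has mean zero and variance one, and is independent of the predictors. The basis functions have mean zero and covariance $\Sigma$. Hence $H=\operatorname{diag}(1,\Sigma,\Sigma)$.

We write $\|\cdot\|_1$ for the sum of the Euclidean norms of the groups. Let $L$ be the loss in (2), and put
$$\widehat H=Z^\top Z/n,\qquad\xi=Z^\top\varepsilon/n,\qquad\Delta=M(\Phi)-M^*,\qquad G=\widehat H\Delta-\xi.$$
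Then $L(\Phi)-L(\Phi^*)=\frac12\Delta^\top\widehat H\Delta-\xi^\top\Delta$, and

$$\nabla_\beta L=G_\beta+\sum_j\gamma_j\theta_j^\top G_{\tau_j},\qquad\nabla_{\theta_j}L=G_{\theta_j}+g_jG_{\tau_j},\qquad\nabla_{\gamma_j}L=\beta\theta_j^\top G_{\tau_j}.\tag{4}$$

The *population objective* has loss $\frac12\Delta^\top H\Delta$ and the same penalty.

Under (C1), if $\delta\to0$, then with probability tending to one, $\|\varepsilon\|^2/n\le C$, all entries of $\xi$ and $\widehat H-H$ are at most $C\delta$ in absolute value, and

$$|x^\top(\widehat H-H)x|\le\tfrac12x^\top Hx+C\delta^2\|x\|_1^2\quad\text{for all }x.\tag{5}$$

The first bounds follow from Bernstein's inequality [14]. For (5) we use Lemma 12 in the supplement of [11]: if $|x^\top Dx|\le\eta$ for all $2k$-sparse unit vectors, then $|x^\top Dx|\le27\eta\{\|x\|^2+(\sum_i|x_i|)^2/k\}$ for all $x$. Bernstein's inequality and a net verify its hypothesis for $D=\widehat H-H$, $\eta=1/(54B)$ and $k=\lfloor c/\delta^2\rfloor$. Sections A.4–A.7 work on this event.

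### A.2 Theorem 1 proof

Divide $Y$ and $Z$ by $\sqrt n$. Call the resulting response $y$, and the exposure, main effect and interaction blocks $A_0$, $A_j$ and $\tilde A_j$. Let $R$ be the residual, so that $L=\frac12\|R\|^2$. Put $d_t=Q(\Phi_{t-1})-Q(\Phi_t)$, so that $\sum d_t<\infty$. All iterates lie in a compact sublevel set of $Q$, on which the constants below may depend.

**Step 1: the decrease controls the changes in $\beta$ and $\theta$.** An update of $\beta$ or $\theta_j$ minimizes a function of the form $\frac12\|z-Dx\|^2+w\|x\|$. Suppose it moves $x$ to $x^+$ and $R$ to $R^+$. Then $u=D^\top R^+/w$ is a subgradient of the norm at $x^+$, and the decrease is
$$d=\tfrac12\|R-R^+\|^2+w(\|x\|-u^\top x).$$
Both terms are non-negative. The loss changes by at most $C\|R-R^+\|\le C\sqrt d$, so the penalty also changes by at most $C\sqrt d$. Since $x^+=\|x^+\|u$,
$$\|x-x^+\|^2=(\|x\|-\|x^+\|)^2+2\|x^+\|(\|x\|-u^\top x)\le Cd.$$
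In the $\gamma$ update, convexity of the penalty likewise gives $\frac12\|R-R^+\|^2\le d$. Thus $\beta$, $\theta$ and $R$ move by $O(\sqrt{d_t})$ during sweep $t$.

Each block is optimal just after its update, and only $\beta$ and $\theta$ move later in that sweep. Therefore

$$\operatorname{dist}\{0,\partial Q(\Phi_t)\}\le C\sqrt{d_t}.\tag{6}$$

**Step 2: the decrease controls the change in $\gamma$.** Put $e=\sqrt{d_t}+\sqrt{d_{t+1}}$, and suppose $\gamma_j\ne0$ at $\Phi_t$ or at $\Phi_{t+1}$. By (6),
$$|\beta\theta_j^\top\tilde A_j^\top R|=v_j+O(e)$$
at that iterate, and by Step 1 at both. For large $t$, it follows that $|\beta|$, $\|\theta_j\|$ and $\|\tilde A_j^\top R\|$ are bounded away from zero at both iterates. Then (6) gives, at both,
$$A_j^\top R+\beta\gamma_j\tilde A_j^\top R=w_j\theta_j/\|\theta_j\|+O(e).$$
Subtracting the two equations shows that $\gamma_j$ changes by $O(e)$. Hence, for large $t$,

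$$\|\Phi_{t+1}-\Phi_t\|\le C(\sqrt{d_t}+\sqrt{d_{t+1}}).\tag{7}$$

**Step 3: part (a).** We follow [1]. The function $Q$ is continuous and semialgebraic. By the KL inequality [4], near any stationary point $\bar\Phi$ we have $|Q-Q(\bar\Phi)|^\kappa\le C\operatorname{dist}(0,\partial Q)$ for some $\kappa\in[1/2,1)$.

By (6), all accumulation points are stationary. Cover them by finitely many such neighborhoods, and put $D_t=Q(\Phi_t)-\lim_kQ(\Phi_k)$. Then $D_t^\kappa\le C\sqrt{d_t}$ for large $t$. If some $D_t$ is zero, (7) finishes the proof. Otherwise, concavity gives
$$D_t^{1-\kappa}-D_{t+1}^{1-\kappa}\ge c\,d_{t+1}/\sqrt{d_t}\ge c(2\sqrt{d_{t+1}}-\sqrt{d_t}).$$
Summing shows that $\sum\sqrt{d_t}<\infty$. Part (a) follows from (6) and (7).

**Step 4: two facts about smooth functions.** Call a critical point $\bar x$ of a smooth function $f$ *quadratic* if $|f(x)-f(\bar x)|\le C\|\nabla f(x)\|^2$ near $\bar x$.

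*Fact 1.* Suppose $\nabla^2_{zz}f$ is non-singular at a critical point of $f(x,z)$. Let $z(x)$ solve $\nabla_zf=0$ locally, and put $\bar f(x)=f(x,z(x))$. If the critical point of $\bar f$ is quadratic, so is that of $f$.

Indeed, with $h=\|z-z(x)\|$, we have $h\le C\|\nabla_zf\|$, $f-\bar f=O(h^2)$ and $\nabla\bar f=\nabla_xf+O(h)$.

*Fact 2.* Let
$$f_y(R,r)=y^\top R+\phi(R)+\sum_i\mu_i(r)c_i(R),\tag{8}$$
where $\phi,\mu_i,c_i$ are smooth semialgebraic functions on open sets. For almost every $y\in\mathbb R^n$, every critical point of $f_y$ at which all the $c_i$ vanish is quadratic.

To prove this, recall that a semialgebraic set is a finite union of smooth manifolds [9]. Write the common zero set of the $c_i$ in this way. For each of these manifolds $\mathcal R$, define
$$T(R,r)=-\nabla\phi(R)-\sum_i\mu_i(r)\nabla c_i(R),\qquad R\in\mathcal R.$$
The critical points with $R\in\mathcal R$ form the set $T^{-1}(y)$. By Sard's theorem, almost every $y$ is a regular value of all these maps. Fix such a $y$ and a point of the manifold $T^{-1}(y)$.

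Since the $c_i$ vanish, the Hessian of $f_y$ has the form $\begin{pmatrix}U&V\\V^\top&0\end{pmatrix}$. The columns of $V$ are combinations of the $\nabla c_i$, so they are normal to $\mathcal R$. For $h$ tangent to $\mathcal R$, we have $dT(h,k)=-Uh-Vk$. Surjectivity of $dT$ forces $\operatorname{rank}V\ge n-\dim\mathcal R$, so the columns of $V$ span the whole normal space.

It follows that $V^\top h=0$ exactly when $h$ is tangent to $\mathcal R$. The kernel of the Hessian is therefore $\ker dT$, the tangent space of $T^{-1}(y)$. At nearby points at distance $\eta$ from this manifold, Taylor expansion gives $\|\nabla f_y\|\ge c\eta$, while $f_y$ is within $C\eta^2$ of its critical value. This proves Fact 2.

**Step 5: a smooth function that tracks $Q$.** The *pattern* of an iterate consists of $\sigma_0=\operatorname{sign}\beta$, the sets $J=\{j:\theta_j\ne0\}$ and $I=\{j:\gamma_j\ne0\}$, and the signs $\sigma_j=\operatorname{sign}g_j$ for $j\in I$. Consider the iterates with one pattern that occurs infinitely often, and now put $e=\sqrt{d_t}$.

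Write $r_0=|\beta|$ and $r_j=\|\theta_j\|$. If $I\ne\emptyset$, Step 2 shows that $r_0$ and $r_j$, $j\in I$, have positive limits. Define
$$c_0(R)=w_0-\sigma_0A_0^\top R,\qquad c_j(R,g)=w_j-\|(A_j+g\tilde A_j)^\top R\|,$$
$$\Lambda(R,r,g_I)=y^\top R-\tfrac12\|R\|^2+r_0c_0(R)+\sum_{j\in J}r_jc_j(R,g_j)+\frac1{r_0}\sum_{j\in I}v_j\sigma_jg_j.$$
Here $g_j=0$ for $j\notin I$. The last term is absent if $I=\emptyset$, and the variable $r_0$ is absent if $\sigma_0=0$. We treat $R,r,g_I$ as free variables.

Put $u_j=\theta_j/r_j$ and $z_j=(A_j+g_j\tilde A_j)^\top R$. At the iterates, (6) gives
$$z_j=w_ju_j+O(e)\quad(j\in J),\qquad r_ju_j^\top\tilde A_j^\top R=\frac{v_j\sigma_j}{r_0}+O(e)\quad(j\in I),$$
and, if $\sigma_0\ne0$,
$$c_0(R)=r_0^{-2}\sum_{j\in I}v_j\sigma_jg_j+O(e).$$
In particular $\Lambda$ is smooth near the limit, even if some $r_j$ tends to zero. Differentiating $\Lambda$ and using these relations gives $\nabla\Lambda=O(e)$. Substituting the definition of the residual into $\frac12\|R\|^2=y^\top R-\frac12\|R\|^2-R^\top(y-R)$ gives
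$$Q-\Lambda=\sum_{j\in J}r_j(\|z_j\|-u_j^\top z_j)=O(e^2).$$
So the limit is a critical point of $\Lambda$. If it is quadratic, then $D_t\le Cd_t$ along these iterates.

**Step 6: part (b).** If $I=\emptyset$, then $\Lambda$ has the form (8), and its functions $c_i$ vanish at the limit.

Suppose $I\ne\emptyset$. For $j\in I$, the Hessian in $(r_j,g_j)$ has determinant $-(\partial_gc_j)^2$. This is non-zero, because $\partial_gc_j=-v_j\sigma_j/(r_0r_j)$ at the limit. Different pairs are not coupled, so we can eliminate them all by Fact 1.

The elimination sets $g_j=\rho_j(R)$, the root of the quadratic $\|A_j^\top R+g\tilde A_j^\top R\|^2-w_j^2$ at which its derivative has sign $\sigma_j$. This is a smooth semialgebraic function on the open set where there are two distinct real roots, and it does not depend on $y$. With $\rho=\sum_Iv_j\sigma_j\rho_j$, what remains is
$$y^\top R-\tfrac12\|R\|^2+\sum_{j\in J\setminus I}r_jc_j(R,0)+r_0c_0(R)+\rho(R)/r_0.$$
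At the limit, $c_j=0$ for $j\in J\setminus I$, $\rho\ge0$ and $c_0=\rho/r_0^2$. There are two cases.

- If $\rho=0$, then $c_0=0$ too. The function has the form (8), with $c_0$ and $\rho$ among the vanishing functions.
- If $\rho>0$, eliminate $r_0$ by Fact 1. The last two terms become $2\sqrt{c_0\rho}$, which we absorb into $\phi$.

Only finitely many families (8) arise, and they depend only on $Z$ and the weights. Fact 2 therefore gives a single null set, outside which $D_t\le C(D_{t-1}-D_t)$ for all large $t$. Thus $D_t$ decays geometrically, and by (7) so does $\|\Phi_t-\Phi_\infty\|$. □

### A.3 Lemma 1 proof

Join consecutive iterates by line segments. Each segment changes one block, in which $Q$ is convex, so $Q$ never exceeds its value at the start of the segment. Lowering $\lambda$ can only lower $Q$, and $L\le Q$. The segments, together with the limit at each level, therefore form a connected subset of the relevant sublevel set. A continuous function with no zero on it has constant sign there. □

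### A.4 Theorem 2 proof

The entry of one interaction will inflate its main effect. This pushes a correlated main effect in the wrong direction, where a second interaction locks it.

**The models.** Choose $k<k'$ with $\Sigma_{k'k}\ne0$ and $k'-k$ minimal. Take a leading canonical vector $u$, so that
$$\Sigma_{kk'}\Sigma_{k'k'}^{-1}\Sigma_{k'k}u=r\Sigma_{kk}u,\qquad\|u\|_k=1,\qquad0<r<1.$$
Put $d=\Sigma_{k'k'}^{-1}\Sigma_{k'k}u\ne0$, and let $K\ge1$ be chosen below. Define $\theta^0$ and $\tau^0$ by
$$\theta_k^0=u,\qquad\tau_k^0=(1-Kr)u,\qquad\tau_{k'}^0=Kd,$$
with all other blocks zero. Then $(\Sigma\tau^0)_k=\Sigma_{kk}u$.

For a large integer $i_0$, put $\epsilon^2=\alpha q^{i_0-1/2}/(1-\alpha)$, and let
$$\mathcal U=\{\Phi^*:\ \|M^*-(1,\epsilon\theta^0,\epsilon\tau^0)\|<\epsilon^2,\ \ d^\top\theta_{k'}^*>0\}.$$
This set is open. It is non-empty, since we may take $\theta_{k'}^*=\eta d$ and $\gamma_{k'}^*=\epsilon K/\eta$ with $\eta>0$ small.

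For fixed $\epsilon$, the event $\|\widehat H-H\|+\|\xi\|\le\epsilon^2$ has probability tending to one. We argue deterministically on this event. Order symbols refer to $i_0\to\infty$ with $K$ fixed, uniformly over the event and over $\mathcal U$. Since $(1-\alpha)\lambda_{\max}=1+O(\epsilon^2)$, at level $i$ we have
$$\lambda_2=\epsilon^2q^{i-i_0+1/2}\{1+o(1)\}.$$

**Before level $i_0$.** First run the algorithm with $\gamma$ held at zero. The objective is then strongly convex, and at levels $i<i_0$ its minimizer is within $O(\lambda)$ of $(1,\epsilon\theta^0)$. The warm start has a subgradient of norm $O(\lambda)$, so its excess objective is $O(\lambda^2)$. By descent, all iterates of that level are within $O(\lambda)$ of $(1,\epsilon\theta^0)$.

At these iterates $G_\tau=-\epsilon\Sigma\tau^0+O(\epsilon^2)$. By (4),
$$|\nabla_{\gamma_j}L|=\epsilon^2\mathbf 1\{j=k\}+O(\epsilon\lambda)<\lambda_2.$$
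So the unrestricted algorithm also keeps $\gamma=0$ at all levels $i<i_0$.

**The first sweep at level $i_0$.** The $\gamma$ update starts from zero and cannot increase the loss. It therefore leaves $\tau$ and $G_\tau$ of order $\epsilon$. For $j\ne k$ we have $\theta_j=O(\epsilon^2)$, so $|\nabla_{\gamma_j}L|=O(\epsilon^3)$ and $\gamma_j=0$. The remaining scalar problem gives
$$\gamma_k=g+o(1),\qquad g=1-\sqrt q.$$

The updates of $\theta_j$ for $j<k$ leave them $o(\epsilon)$. The update of $\theta_k$ solves
$$(1+g^2)\Sigma_{kk}\theta_k=\epsilon(1+g)\Sigma_{kk}u+o(\epsilon).$$
Hence $\theta_k=\epsilon(1+h)u+o(\epsilon)$, where $h=g(1-g)/(1+g^2)>0$.

The blocks strictly between $k$ and $k'$ are uncorrelated with block $k$, and remain $o(\epsilon)$. The next update gives

$$\theta_{k'}=-\epsilon hd+o(\epsilon).\tag{9}$$

At the end of the sweep, $\beta=1+O(\epsilon^2)$, and $\theta/\epsilon$ has a limit that does not depend on $K$.

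**Locking.** In the next $\gamma$ update, one candidate has $\gamma_k=(1-Kr)/(1+h)$, $\gamma_{k'}=-K/h$ and all other entries zero. It gives $\tau=\tau^*+o(\epsilon)$. After that update, for large $i_0$,
$$Q-L(\Phi^*)\le C_0K\epsilon^2,$$
where $C_0$ does not depend on $K$. Every point with $L-L(\Phi^*)\le C_0K\epsilon^2$ has $\|\Delta\|\le C_1\sqrt K\epsilon$, with $C_1$ also independent of $K$.

Choose $K$ so that $C_1\sqrt K<K\|d\|/2$, and then fix $i_0$ large. Throughout this sublevel set,
$$\beta\gamma_{k'}\,d^\top\theta_{k'}=d^\top\tau_{k'}>0,$$
so $d^\top\theta_{k'}$ has no zero there. By (9) and Lemma 1, $d^\top\widehat\theta_{k'}^{(i)}<0$ for every $i\ge i_0$.

The error is thus at least $d^\top\theta_{k'}^*/\|d\|$ at levels $i\ge i_0$. At earlier levels it is at least $\|\tau^*\|$. □

### A.5 Theorem 3 proof

Divide $\beta,\theta,\tau$ by $K$, multiply $\gamma$ by $K$, and divide the objective by $K^2$. With $\|x\|_\Sigma^2=x^\top\Sigma x$, the population objective becomes
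$$F_w=f_w(\beta,\theta)+\tfrac12\|\tau-\tau^*\|_\Sigma^2+\nu w\|\gamma\|_1,\qquad\nu=\frac\alpha{(1-\alpha)K^2},$$
$$f_w=\tfrac12(\beta-\beta^*)^2+\tfrac12\|\theta-\theta^*\|_\Sigma^2+w(|\beta|+\|\theta\|_1).$$
The population grid is $w^{(i)}=3q^{i-1/2}$.

**Step 1: the constrained lasso path.** Let $x_w$ minimize $f_w$ subject to $\theta_3\ge0$, with minimum value $m(w)$. The optimality conditions give $\beta=\beta^*-w$ and
$$\theta=\begin{cases}(0,\ 0,\ 3-w),&2\le w\le3,\\(6-3w,\ 6-3w,\ 3w-5),&5/3\le w\le2,\\(8/3-w,\ 8/3-w,\ 0),&0\le w\le5/3.\end{cases}$$
All coordinates are non-negative. Put $H_0=\operatorname{diag}(1,\Sigma)$, so that $\mathbf 1^\top H_0^{-1}\mathbf 1=4$, and let $z=x_{qw}-x_w$. For $w\le w^{(1)}$, strong convexity gives

$$f_{qw}(x_w)-m(qw)\le(1-q)w\,\mathbf 1^\top z-\tfrac12z^\top H_0z\le2(1-q)^2w^2\le b_0,\tag{10}$$

where $b_0=18q(1-q)^2$.

Since $(\Sigma^{-1})_{33}=9$, any $\tau$ with $\tau_3=0$ has
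$$\tfrac12\|\tau-\tau^*\|_\Sigma^2\ge b:=25g^2/18\ge18(1-q)^2>b_0.$$
Fix $b_0<b_1<b_2<b$, and define the compact set
$$\mathcal T_w=\{\Phi:\ \beta\ge0,\ \theta_3\ge0,\ F_w\le m(w)+b_2\}.$$
On $\mathcal T_w$, the vector $M$ is bounded and $|\tau_3|$ is bounded away from zero, uniformly in $\nu$. In particular $\beta,\theta_3>0$. A continuous curve that starts in $\mathcal T_w$ and satisfies $F_w\le m(w)+b_2$ cannot leave it.

**Step 2: stationary points in $\mathcal T_w$.** Fix $w\in(0,3)$. We claim that, as $\nu\to0$, these points satisfy

$$(\beta,\theta)\to x_w,\qquad\tau\to\tau^*,\qquad\nu\|\gamma\|_1\to0.\tag{11}$$

By (4), stationarity gives
$$\beta-\beta^*+w=\nu w\|\gamma\|_1/\beta,\qquad[\Sigma(\theta-\theta^*)]_j+ws_j=\pi_j.$$
Here $s_j\in\partial|\theta_j|$, and $\pi_j=\nu w|\gamma_j|/\theta_j$, with $\pi_j=\gamma_j=0$ if $\theta_j=0$. Thus $\beta\ge\beta^*-w>0$. Also $\pi_3=\nu w|\tau_3|/(\beta\theta_3^2)$ is bounded, so $\theta_3\ge c\sqrt\nu$.

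The vector $\gamma$ minimizes its convex subproblem. Comparing it with the choice that gives $\tau=\tau^*$ yields
$$\tfrac12\|\tau-\tau^*\|_\Sigma^2\le\frac{\nu w}{\beta\theta_3}|\tau_3-\tau_3^*|.$$
Hence $\|\tau-\tau^*\|\le C\sqrt\nu$.

If $\gamma_j\ne0$, then $\nu w/|\beta\theta_j|=|[\Sigma(\tau-\tau^*)]_j|$, so $|\theta_j|\ge c\sqrt\nu$. It follows that $\pi_1$, $\pi_2$ and $\nu\|\gamma\|_1$ are $O(\sqrt\nu)$. Moreover $\pi_3\ge0$ and $\theta_3\pi_3\to0$. Every limit of $(\beta,\theta)$ therefore satisfies the optimality conditions for $x_w$, which proves (11).

**Step 3: the population path.** Choose $i_1$ with $m(w^{(i_1)})+b_1<m(0)+b_2$.

Since $8/3<w^{(1)}<3$, the first sweep at level 1 ends at $x_{w^{(1)}}$, where $\beta,\theta_3>0$. The next $\gamma$ update brings the objective to at most $m(w^{(1)})+O(\nu)$.

Now fix $\nu$ small enough that (10) and (11) give the following at each of the finitely many levels $i<i_1$. Every stationary point in $\mathcal T_{w^{(i)}}$ has
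$$F_{w^{(i+1)}}<m(w^{(i+1)})+b_1.$$
The segments in the proof of Lemma 1 cannot leave $\mathcal T_{w^{(i)}}$ during level $i$. By induction, level $i_1$ reaches a point with $\theta_3>0$ and objective below $m(0)+b_2$. Every point with $\theta_3=0$ has loss at least $m(0)+b$. By Lemma 1, $\theta_3$ stays positive thereafter.

**Step 4: the sample path.** Through level $i_1$, the iterates lie in a fixed compact set. On it, the centered sample loss and its gradient converge uniformly to their population versions, and the grid values converge. The first sweep converges to its population counterpart.

The margin $b_1<b_2$ keeps each sample level inside $\mathcal T_{w^{(i)}}$. Its limit is a sample stationary point, and by compactness it is within $o(1)$ of a population stationary point in $\mathcal T_{w^{(i)}}$. The induction in Step 3 therefore holds for large $n$. Finally, the minimum of $L-L(\Phi^*)$ over $\theta_3=0$ is at least $m(0)+b-o(1)$, so Lemma 1 applies as before. □

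### A.6 Theorem 4 proof

For a fixed large $C_*$, let
$$\mathcal K=\{\Phi:\ Q(\Phi)\le Q(\Phi^*)+C_*s\lambda^2\}.$$
We prove the conclusions for every starting point in $\mathcal K$, and then show that Algorithm 2 may be regarded as starting there. Note that $a\sqrt s\le B$ and $s\le B^2\omega$. Define
$$\|h\|_*^2=h_\beta^2+\|h_\theta\|^2+\sum_{j\in S}\|\theta_j^*\|^2h_{\gamma_j}^2.$$

We use the following standard bound. The strictly upper triangular part of a matrix $D$ with $N\times N$ blocks has operator norm at most $\lceil\log_2N\rceil\|D\|$. To see this, bisect the blocks repeatedly. The off-diagonal rectangles at each depth occupy disjoint rows and columns, so together they have norm at most $\|D\|$.

**Step 1: $\mathcal K$ is close to the truth.** On $\mathcal K$ we have $Q\le C$, so $\|\Phi\|_1\le C/\lambda$ and $\Delta^\top\widehat H\Delta\le C$. Also
$$\|\tau_j\|=\sqrt{\|\tau_j\||\beta|}\,\sqrt{|\gamma_j|\|\theta_j\|}\le\|M\|(|\gamma_j|+\|\theta_j\|).$$
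Thus $\|M\|_1\le\|\Phi\|_1(1+\|M\|)$, and $\delta\|\Delta\|_1=o(1)(1+\|\Delta\|)$. By (5), $\|\Delta\|\le C$ and $\delta\|\Delta\|_1=o(1)$.

Put $P_0=\sum_{j\notin S}(\|\theta_j\|+|\gamma_j|)$, so that $\|\Delta\|_1\le C(P_0+\sqrt s\|\Delta\|)$. Let $\operatorname{pen}_S$ be the penalty on $(\beta,\theta_S,\gamma_S)$. The definition of $\mathcal K$ and (5) give

$$c\|\Delta\|^2+c\lambda P_0\le Cs\lambda^2+\operatorname{pen}_S(\Phi^*)-\operatorname{pen}_S(\Phi).\tag{12}$$

The right side is at most $Cs\lambda=o(a^2)$. Hence $|\beta|\ge c$, and $\|\theta_j\|\asymp\|\theta_j^*\|$ on $S$. The identity
$$\beta(\gamma_j-\gamma_j^*)\theta_j=(\tau_j-\tau_j^*)-\gamma_j^*(\beta\theta_j-\beta^*\theta_j^*)$$
then gives $\|\Phi-\Phi^*\|_*\le C\|\Delta\|$. So the penalty difference in (12) is at most $C\lambda\sqrt\omega\|\Delta\|$. We conclude that, throughout $\mathcal K$,

$$\|\Delta\|+\|\Phi-\Phi^*\|_*\le C\lambda\sqrt\omega,\qquad\|\Delta\|_1\le C\lambda\omega=o(1).\tag{13}$$

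In particular, each group of $G-H\Delta$ has norm $O(\delta)$.

**Step 2: every sweep ends at a sparse point.** A sweep started in $\mathcal K$ stays there. For $j\notin S$, (4) and (13) give $|\nabla_{\gamma_j}L|\le C\lambda^2\omega<\lambda_2$. So the $\gamma$ update sets $\gamma_{S^c}=0$.

Suppose $k$ blocks $\theta_j$ with $j\notin S$ are non-zero after the sweep. Let $\Delta^{(j)}$ be the error just after block $j$ is updated. For each of these $k$ blocks, $\|G_{\theta_j}\|=\lambda_1$ at that time, so
$$\|(H\Delta^{(j)})_{\theta_j}\|\ge\lambda_1/2.$$

Order the coordinates by predictor. Divide them into at most $2k+2$ consecutive blocks, with each of the $k$ predictors forming its own block. Let $\Delta'$ and $\Delta''$ be the errors before and after the pass through $\theta$. The $k$ vectors above are then disjoint subvectors of
$$H\Delta''+U(\Delta'-\Delta''),$$
where $U$ is the strictly upper triangular part of $H$. By (13), $k\lambda^2\le C\log^2(k+2)\lambda^2\omega$. Hence $k\le C\omega^2$.

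Global minimizers exist because $Q$ is coercive. Each lies in $\mathcal K$ and is optimal in every block, so it has the same sparsity.

**Step 3: convexity on sparse sets.** Let $J\supseteq S$ have $|J|\le C\omega^2$, and consider the convex set
$$\mathcal N_J=\{\Phi:\ \theta_{J^c}=0,\ \gamma_{S^c}=0,\ \|\Phi-\Phi^*\|_*\le C\lambda\sqrt\omega\}.$$
Since $\delta\omega\to0$, (5) shows that $\widehat H$ has eigenvalues in $[c,C]$ on the corresponding coordinates.

Take a direction $h$ with $h_{\theta_{J^c}}=0$ and $h_{\gamma_{S^c}}=0$, and use dots for derivatives along $h$. For $j\in S$,
$$\dot\tau_j=\beta h_{\gamma_j}\theta_j+\gamma_jh_\beta\theta_j+\beta\gamma_jh_{\theta_j},$$
$$\ddot\tau_j=2(h_\beta h_{\gamma_j}\theta_j+\gamma_jh_\beta h_{\theta_j}+\beta h_{\gamma_j}h_{\theta_j}).$$
As $\lambda\sqrt\omega=o(a)$, on $\mathcal N_J$ we have
$$\|\dot M\|\asymp\|h\|_*,\qquad\sum_{j\in S}\|\ddot\tau_j\|\le C\sqrt\omega\|h\|_*^2,\qquad\max_{j\in S}\|G_{\tau_j}\|\le C\lambda\sqrt\omega.$$
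Since $\ddot L=\dot M^\top\widehat H\dot M+\sum_SG_{\tau_j}^\top\ddot\tau_j$ and $\lambda\omega\to0$,

$$c\|h\|_*^2\le h^\top\nabla^2L\,h\le C\|h\|_*^2\quad\text{on }\mathcal N_J.\tag{14}$$

Any two global minimizers lie in a common $\mathcal N_J$, so they coincide.

**Step 4: the rate.** For $t\ge2$, choose $\mathcal N_J$ to contain $\Phi_{t-1}$, $\Phi_t$, $\widehat\Phi$ and the intermediate points of sweep $t$. Rescale $\gamma_S$ so that $\|\cdot\|_*$ is the Euclidean norm, and put $h=\Phi_t-\Phi_{t-1}$. Applying (14) to each block update gives
$$Q(\Phi_{t-1})-Q(\Phi_t)\ge c\|h\|_*^2.$$

The restricted objective has a subgradient at $\Phi_t$ whose blocks are the changes in $\nabla L$ since each block was updated. By (14), its $\gamma$ block, and the contribution of the final $\beta$ update, have norm at most $C\|h\|_*$.

During the pass through $\theta$, the loss is quadratic in $\theta$. That pass contributes the strictly upper triangular part of its Hessian, applied to $h_\theta$. The subgradient therefore has norm at most $C\log(2+\omega)\|h\|_*$. Strong convexity now gives
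$$c\|\Phi_t-\widehat\Phi\|_*^2\le Q(\Phi_t)-Q(\widehat\Phi)\le C\log^2(2+\omega)\{Q(\Phi_{t-1})-Q(\Phi_t)\},$$
which yields the stated contraction and the convergence to $\widehat\Phi$.

**Step 5: the starting point.** Let $\tilde\Delta$ be the error of the group lasso estimate. Comparing its objective with the value at $M^*$ gives
$$\tfrac12\tilde\Delta^\top\widehat H\tilde\Delta+c\lambda\|\tilde\Delta\|_1\le C\lambda\sqrt s\|\tilde\Delta\|.$$
By (5), $\|\tilde\Delta\|\le C\lambda\sqrt s$ and $\|\tilde\Delta\|_1\le C\lambda s$. The same bounds hold for $M(\tilde\beta,\tilde\theta,\gamma^*)-M^*$, by (C2). Another use of (5) gives
$$Q(\tilde\beta,\tilde\theta,\gamma^*)\le Q(\Phi^*)+C_*s\lambda^2$$
for a suitable $C_*$. A sweep does not depend on the initial value of $\gamma$, so Algorithm 2 may be regarded as starting from this point of $\mathcal K$. □

### A.7 Theorem 5 proof

Changing the sign of the exposure if necessary, assume $\beta^*>0$. Let $\mathcal C$ be the closed set on which $\theta_{S^c}=0$, $\gamma_j=0$ whenever $\gamma_j^*=0$, and
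$$\beta\ge0,\qquad\gamma_j\gamma_j^*\ge0,\qquad\langle\theta_j,\theta_j^*\rangle_j\ge0.$$

**Step 1: $\mathcal C$ is invariant.** Suppose that $\lambda/\delta\to\infty$ and that the iterates remain bounded for as long as they are supported on $S$. At such iterates, each group of $\nabla L$ differs from its population version by $O(\delta)$. For $j\notin S$ the population gradient is zero, so $\theta_j$ and $\gamma_j$ remain zero.

If an updated group $x$ is non-zero, then $x^\top\nabla_xL\le-c\lambda\|x\|$. The population version of this quantity is therefore negative. By (4), for $x=\gamma_j$, $\theta_j$ and $\beta$ respectively, this implies
$$\beta\beta^*\gamma_j\gamma_j^*\langle\theta_j,\theta_j^*\rangle_j>0,$$
$$(1+g_jg_j^*)\langle\theta_j,\theta_j^*\rangle_j>0,$$
$$\beta\beta^*\Big(1+\sum_j\gamma_j\gamma_j^*\langle\theta_j,\theta_j^*\rangle_j\Big)>0.$$
Each update thus preserves $\mathcal C$.

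**Step 2: population stationary points in $\mathcal C$ tend to $\Phi^*$ as $\lambda\to0$.** If $\beta=0$, stationarity forces $\gamma=0$ and $\beta^*\le\lambda_1$, which is false for small $\lambda$. Similarly $\theta_j\ne0$ for $j\in S$. The stationarity equations give
$$\langle\tau_j,\tau_j-\tau_j^*\rangle_j=-\lambda_2|\gamma_j|,\qquad\beta(\beta-\beta^*)=\lambda_2\|\gamma\|_1-\lambda_1\beta,$$
$$\langle\theta_j,\theta_j-\theta_j^*\rangle_j=\lambda_2|\gamma_j|-\lambda_1\|\theta_j\|,\qquad(1+g_j^2)\theta_j=(1+g_jg_j^*)\theta_j^*+O(\lambda).$$

Since $g_jg_j^*\ge0$, the last equation shows that the direction of $\theta_j$ tends to that of $\theta_j^*$. The first three then give
$$\|\tau_j\|_j\le\|\tau_j^*\|_j,\qquad\beta\ge\beta^*-\lambda_1,\qquad\|\theta_j\|_j\ge\|\theta_j^*\|_j-o(1).$$
So $\gamma$ is bounded. The second and third equations now yield $\beta\to\beta^*$ and $\theta_j\to\theta_j^*$. Finally, $|\beta\langle\theta_j,\tau_j-\tau_j^*\rangle_j|\le\lambda_2$ gives $\gamma_j\to\gamma_j^*$.

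**Step 3: the path.** In the coordinates $(\beta,\theta_S,\gamma_S)$, the derivative of $M$ at $\Phi^*$ is injective. There is therefore a fixed ball $\mathcal B$ around $\Phi^*$ on which $L$ is strongly convex for large $n$. Take it small enough that no true non-zero group vanishes on it. For some fixed $\eta>0$ and all large $n$, every point supported on $S$ with $L-L(\Phi^*)\le\eta$ lies in $\mathcal B$.

Through any fixed number of levels, the iterates are bounded by descent, so Step 1 applies. By compactness, the limit at a fixed level is within $o(1)$ of a population stationary point in $\mathcal C$. By Step 2, some fixed level therefore ends with $Q-L(\Phi^*)<\eta$.

From then on, descent keeps the iterates in $\mathcal B$ for as long as they are supported on $S$. Step 1 thus applies through level $i_n$. Hence $\widehat\Phi^{(i_n)}\in\mathcal B\cap\mathcal C$, which gives exact selection.

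This point is stationary, so it minimizes $Q$ on $\mathcal B$, and $Q(\widehat\Phi^{(i_n)})\le Q(\Phi^*)$. It belongs to the set $\mathcal K$ of Section A.6 and is a fixed point of a sweep. By Steps 1–4 there, it is the unique global minimizer.

**Step 4: the contraction factor.** Near this point, the sweep is a smooth map on the true support. The Hessian of the penalty is $O(\lambda)$, and $\widehat\Phi^{(i_n)}\to\Phi^*$. The derivative of the sweep therefore converges to the linear map that performs one sweep on
$$h_\beta^2+\sum_{j\in S}\|h_{\theta_j}\|_j^2+\sum_{j:\gamma_j^*\ne0}\big\|g_j^*h_{\theta_j}+(\beta^*h_{\gamma_j}+\gamma_j^*h_\beta)\theta_j^*\big\|_j^2.$$

Let $\Pi_j$ be the projection onto $\theta_j^*$ for $\langle\cdot,\cdot\rangle_j$. The $\gamma$ update removes the component along $\theta_j^*$ from each term of the last sum. The $\theta_j$ update then gives
$$h_{\theta_j}\leftarrow\frac{g_j^{*2}}{1+g_j^{*2}}\Pi_jh_{\theta_j}.$$
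With $\Gamma_E^2=\sum_j\|\tau_j^*\|_j^2/\beta^{*2}$, the $\beta$ update gives
$$h_\beta\leftarrow\frac{\Gamma_E^2}{1+\Gamma_E^2}h_\beta+(\text{a linear function of the old }h_\theta).$$
The map ignores the old $h_\gamma$ and is triangular in $(h_\theta,h_\beta)$. Its spectral radius is $\Gamma^2/(1+\Gamma^2)$, and the result follows from continuity of the spectral radius. □
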